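# When the Convergence Rate of a Data-Driven Kernel Density Estimator Can Be Improved Without Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a kernel density estimator with a data-driven scalar bandwidth can be replaced by one that converges faster and is never worse. "Never worse" means that the mean integrated squared error is no larger at any square integrable density on $\mathbb R^d$, at any sample size.

For the Gaussian kernel, every $n\ge2$ and every bandwidth selector, we give an explicit bona fide estimator that is strictly better wherever the kernel estimator has finite risk. For a class of light-tailed kernels including the Gaussian and Epanechnikov kernels, we then show that a gain in rate depends on the robustness of the selector.

If the bandwidth stays within polynomial bounds when a fixed fraction of the sample is replaced, a never worse estimator can match the rate of any given competitor at bounded densities, up to a term $O(n^{-1}\log^2n)$. If the bandwidth is a constant multiple of $n^{-1/(d+4)}$ times the sample standard deviation, no never worse estimator beats the order $n^{-4/(d+4)}$ at even one density. On the line, Silverman's interquartile rule admits the improvement and the normal reference rule does not.

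**Keywords:** Kernel Density Estimation, Bandwidth Selection, Bias Reduction, Admissibility, Breakdown, Convergence Rate

## 1. Introduction

Let $\mathcal D$ be the set of square integrable densities on $\mathbb R^d$, and let $\|\cdot\|$ be the $L^2$ norm. We measure the accuracy of an estimator $g$ of $f\in\mathcal D$ by its mean integrated squared error (MISE),

$$R(g,f)=E_f\|g-f\|^2=\int \mathrm{Bias}^2(g(y))\,dy+\int \mathrm{Var}(g(y))\,dy .$$

For the kernel estimator of [1] and [2] with a nonnegative kernel, the two parts balance at the order $n^{-4/(d+4)}$, however smooth $f$ is. Call $g$ *never worse* than $\hat f$ if $R(g,f)\le R(\hat f,f)$ for all $f\in\mathcal D$. Call it *bona fide* if it is always a probability density.

Much work has gone into obtaining a faster rate. Article [3] extrapolated geometrically between two bandwidths, and [4] corrected the bias multiplicatively. Xie and Wu [5] subtracted an estimate of the leading bias term and extrapolated the result. They found gains at most of the points examined in simulations from the normal density, and they noted that their bias reduced estimator can be negative. The exact calculations of [6] and the comparisons of [7] show that such gains cannot be relied on at other densities in finite samples. Article [8] proved that cross-validation asymptotically matches the best bandwidth, while [9] and [10] gave oracle inequalities for adaptive and aggregated estimators. These guarantees are asymptotic or contain remainder terms, so they do not exclude a loss.

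Less is known about exact comparisons. Article [11] determined which kernels are admissible within the class of kernel estimators. Articles [12] and [13] improved estimators that are not densities, but their corrections leave a bona fide estimator unchanged. Article [14] improved kernel mean estimators by an amount of shrinkage that depends on the unknown distribution. Article [15] observed that the usual kernel estimates are not coherent predictive distributions. None of these results shows that a bona fide kernel estimator with a data-driven bandwidth can be uniformly improved.

This paper shows that it can be, and that the robustness of the selector governs whether the improvement can change the rate. Section 2 proves that no selector makes the Gaussian kernel estimator admissible. Section 3 shows that, for robust selectors, a bias reduced estimator such as that of [5] can be used without any loss. Section 4 proves that this is impossible for the normal reference rule. Section 5 applies the results to two standard rules, and Section 6 contains some remarks.

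## 2. A Cycle Corrected Kernel Estimator

Let $\mathbf X=(X_1,\dots,X_n)$ be a random sample from $f\in\mathcal D$, with $n\ge2$. Put $K_h(u)=h^{-d}K(u/h)$ and

$$f_h(y)=\frac1n\sum_{i=1}^nK_h(y-X_i),\qquad \hat f=f_{\hat h}. \tag{2.1}$$

We impose the following conditions throughout.

1) $K$ is a probability density with $K(u)=K(-u)$ and $K(0)>0$.

2) $K$ is Lipschitz, and $K(u)+|\nabla K(u)|\le Ce^{-c|u|}$ almost everywhere.

3) The selector $\hat h$ is a Borel function of the sample with values in $(0,\infty)$.

Here and below $c$ and $C$ are positive constants that may change from line to line. We write $\phi$ for the standard normal density and $\phi_s(y)=s^{-d}\phi(y/s)$.

Hold $z=(z_2,\dots,z_n)=(X_2,\dots,X_n)$ fixed, and regard $\hat f$ as a function of $X_1=x$. With $h(x)=\hat h(x,z)$, its value at $y$ is

$$p_{xy}=\frac1n\Big[K_{h(x)}(y-x)+\sum_{i=2}^nK_{h(x)}(y-z_i)\Big]. \tag{2.2}$$

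Write $p_x$ for this function of $y$. If we subtract a correction $G_x=G(x,\cdot)$, the loss changes by

$$\|p_x-G_x-f\|^2-\|p_x-f\|^2=\|G_x\|^2-2\langle G_x,p_x\rangle+2\langle G_x,f\rangle. \tag{2.3}$$

Only the last term involves $f$. If $G$ is bounded and antisymmetric, that term has mean zero under every $f$.

Now (2.2) is the transition density of a Markov chain, and links between admissibility and symmetry are familiar from [16] and [17]. We build $G$ from the failure of Kolmogorov's cycle criterion for reversibility [18]. Let $Q(x,y,w)$ be the maximum of $1$ and the six values $p_{xy},p_{yx},p_{xw},p_{wx},p_{yw},p_{wy}$. Define

$$\tau(x,y,w)=p_{xy}p_{yw}p_{wx}-p_{xw}p_{wy}p_{yx},$$

$$a(x,y;w)=p_{xw}p_{yw}+p_{xw}p_{wy}+p_{yw}p_{wx},\qquad \lambda(x,y,w)=\frac{\phi(x)\phi(y)\phi(w)}{18\,Q^6},$$

and

$$G(x,y)=\int\lambda\,\tau\,a\,dw,\qquad \Gamma(x)=\frac12\iint\lambda\,\tau^2\,dy\,dw. \tag{2.4}$$

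Evaluated at $x=X_1$, these are statistics, which we also denote by $G$ and $\Gamma$.

To obtain a density we use a projection of the kind studied in [12] and [13]. Given $g\in L^2$ and $\eta>0$, let $g^+$ be the projection of $g$ on the closed convex set $\{q\ge0,\ \int q\le1\}$. Put $\Pi_\eta g=g^++(1-\int g^+)\phi_s$, where $s$ is chosen so that $\|\phi_s\|_\infty=\eta$. Then $\Pi_\eta g$ is a density. The projection does not increase the distance to $f$, and the added term is nonnegative, at most $\eta$, and of mass at most one. Hence

$$\|\Pi_\eta g-f\|^2\le\|g-f\|^2+3\eta\qquad(f\in\mathcal D). \tag{2.5}$$

**Theorem 2.1.** *Under 1), 2) and 3), we have $\|G\|^2\le\Gamma\le1$ and*

$$R(\hat f-G,f)\le R(\hat f,f)-E_f\Gamma\qquad(f\in\mathcal D). \tag{2.6}$$

*If $K$ is Gaussian, then $\Gamma>0$ at every sample. Consequently the bona fide estimator $f^*=\Pi_{\Gamma/6}(\hat f-G)$ satisfies $R(f^*,f)<R(\hat f,f)$ for every $f\in\mathcal D$ at which the right side is finite.*

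**Proof.** The function $\lambda$ is symmetric, $\tau$ changes sign under any transposition, and $a$ is symmetric in $x$ and $y$. So $G$ is antisymmetric. Since $|\tau|\le Q^3$ and $a\le3Q^2$, the function $G$ is bounded, $\Gamma\le1$, and the integrals below converge absolutely.

Direct multiplication gives

$$a(x,y;w)\,p_{xy}-a(x,w;y)\,p_{xw}=\tau(x,y,w).$$

Interchanging the names of $y$ and $w$ and averaging, we obtain

$$\langle G_x,p_x\rangle=\iint\lambda\,\tau\,a(x,y;w)\,p_{xy}\,dy\,dw=\Gamma(x).$$

Also $\int\lambda a^2dw\le1/2$, so the Cauchy–Schwarz inequality gives $\|G_x\|^2\le\Gamma(x)$. Taking expectations in (2.3) proves (2.6).

Now let $K$ be Gaussian, and suppose that $\Gamma(x_0)=0$ for some $z$ and $x_0$. Then $\tau(x_0,\cdot,\cdot)=0$ almost everywhere. With $m(y)=p_{x_0y}/p_{yx_0}\in(0,\infty)$, this says that

$$m(x)p_{xy}=m(y)p_{yx}\quad\text{for almost all }(x,y). \tag{2.7}$$

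Translate so that the origin is a vertex of the convex hull of the $z_i$. There is a nonempty open cone $\mathcal C$ such that $\langle x,z_i\rangle\le0$ and $\langle x,x'\rangle>0$ for all $i$ and all $x,x'\in\mathcal C$. By Fubini's theorem, we can choose a unit vector $e\in\mathcal C$ and points $y_k=t_ke$, with $t_k\to\infty$, such that (2.7) holds at every $(x,y_k)$ for all $x$ in a subset $\mathcal C'$ of full measure in $\mathcal C$.

Put $b(x)=1/(2h(x)^2)$. Fix $x\in\mathcal C'$ and let $k$ be large. Among $x$ and the $z_i$, the point nearest to $y_k$ is $x$. Among $y_k$ and the $z_i$, the point nearest to $x$ is the origin. A sum of $n$ positive terms is within a factor $n$ of its largest term. Taking logarithms in (2.7) therefore gives

$$b(x)t_k^2-2b(x)\langle e,x\rangle t_k-b(y_k)|x|^2+L_k=O(1)\qquad(k\to\infty), \tag{2.8}$$

where $L_k$ does not depend on $x$.

Apply (2.8) at two points of different norms. This shows that $b(y_k)$ and $L_k$ are both of the form $\alpha t_k^2+\gamma t_k+O(1)$. Comparing coefficients in (2.8), we find constants such that

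$$b(x)=\alpha|x|^2+\alpha',\qquad -2b(x)\langle e,x\rangle=\gamma|x|^2+\gamma'\qquad(x\in\mathcal C').$$

Thus the odd polynomial $-2(\alpha|x|^2+\alpha')\langle e,x\rangle$ equals an even polynomial on a set of positive measure. Both must vanish, so $b=0$ on $\mathcal C'$, which is impossible. Hence $\Gamma>0$.

Finally, (2.5) and (2.6) give $R(f^*,f)\le R(\hat f,f)-\frac12E_f\Gamma$. □

**Remark 2.1.** The selector need not be continuous, equivariant or consistent. The theorem covers every cross-validation, plug-in and bootstrap rule for a scalar bandwidth, including any rule yet to be proposed.

## 3. A Switching Estimator with Bias Reduction

To improve the rate we shall switch to a faster estimator whenever a test finds it better. The test can err, and the resulting loss must be paid for at every $f$. The gain in Theorem 2.1 may be too small for this, so we first obtain a gain of polynomial size.

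**Lemma 3.1.** *Let $H\ge n$, and fix $z$ such that $H^{-1}\le h(x)\le H$ for almost all $x$. There is a correction $G'$, measurable in $(z,x,y)$ and with $\|G'_x\|\le1$, such that for every $f\in\mathcal D$ and $X\sim f$,*

$$E\|p_X-G'_X-f\|^2\le E\|p_X-f\|^2-H^{-A}.$$

*The constant $A$ depends only on $d$ and $K$.*

**Proof.** Translate so that $z_2=0$. Let $\xi$ have density $K$, and let $\mu_2$ be the variance of its first coordinate. Choose $\kappa$ so large that $Ee^{|\xi|/\kappa}\le3/2$ and $E(1+|\xi|)^3e^{|\xi|/\kappa}<\infty$.

Put $W=\Lambda H\log H$, with $\Lambda\ge1$ to be chosen. There are only $n-1$ points $z_i$, so some $r\in\{2W,4W,\dots,2nW\}$ satisfies $\big||z_i|-r\big|\ge W$ for all $i$. Take the least such $r$, and define

$$I=\{|y|<r\},\qquad V(y)=\exp\Big(-\frac{\big||y|-r\big|}{\kappa H}\Big),\qquad\omega=H^{-\Lambda/\kappa}.$$

Then $V(z_i)\le\omega$ for all $i$.

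Let $s(y)$ be the first coordinate of $y$, centred so that its mean over the $z_i\in I$ is zero. Let $c_3$ be the mean of $s^3$ over the same points. Put

$$u=s\,1_I,\qquad v=(s^3-c_3)\,1_I,$$

so that $\sum_iu(z_i)=\sum_iv(z_i)=0$.

By the symmetry of $K$, we have $K_h*s=s$ and $K_h*s^3=s^3+3\mu_2h^2s$. The indicator $1_I$ affects these identities only when $y$ and $y+h\xi$ lie on opposite sides of the sphere of radius $r$. For $h\le H$, this implies $1\le V(y)e^{|\xi|/\kappa}$. Since $H\le r$, it follows that

$$|K_h*u-u|\le CrV,\qquad|K_h*v-v-3\mu_2h^2u|\le Cr^3V.$$

Write $T\psi(x)=\int p_{xy}\psi(y)\,dy$. By (2.2),

$$Tu=\frac un+O\big(r(V+\omega)\big),\qquad Tv=\frac{v+3\mu_2h^2u}{n}+O\big(r^3(V+\omega)\big),$$

where $h=h(x)$. Therefore

$$u\,Tv-v\,Tu\ge\frac{3\mu_2}{n}h^2u^2-C_0r^4(V+\omega). \tag{3.1}$$

The main term is nonnegative whatever the selector does. Two further terms will remove the error and make the bound strictly positive.

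First, $K_h*V\le\frac32V$ for $h\le H$. As $n\ge2$, this gives

$$V-TV\ge\tfrac14V-\tfrac32\omega. \tag{3.2}$$

Second, choose $\rho_0\in(0,1]$ such that $K\ge c$ on the ball of radius $\rho_0$. Let

$$F=\{y:\ |y|\le\rho_0/H,\ |s(y)|\ge\rho_0/(2H)\}.$$

This set has volume at least $cH^{-d}$. The term with $z_2=0$ in (2.2) then gives $T1_F\ge cH^{-2d}/n$. On $F$, the main term of (3.1) is at least $\gamma=3\mu_2\rho_0^2/(4nH^4)$.

Put $\psi=\gamma1_F-4C_0r^4V$. Adding these inequalities, we get for almost all $x$

$$u\,Tv-v\,Tu+T\psi-\psi\ge cH^{-2d-6}-7C_0r^4\omega.$$

Since $r\le2\Lambda H^3$ and $H\ge2$, we can fix $\Lambda=\Lambda(d,K)$ so that the right side is at least $\frac c2H^{-2d-6}$.

Let $G^0(x,y)=u(x)v(y)-v(x)u(y)+\psi(y)$. By antisymmetry, $E\langle G^0_X,f\rangle=E\psi(X)$. Hence, for some $A_1=A_1(d,K)$,

$$E\langle G^0_X,p_X-f\rangle\ge H^{-A_1},\qquad\|G^0_x\|\le H^{A_1}.$$

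By (2.3), the correction $G'=H^{-3A_1}G^0$ has the stated properties with $A=4A_1$. □

We next need a form of replacement breakdown, in the sense of [19]. Fix $0<\alpha\le1$ and $B\ge1$. Call a Borel set $\mathcal T$ of samples *safe* if

$$n^{-B}\le\hat h\le n^B$$

at every sample obtained from a member of $\mathcal T$ by replacing at most $\alpha n$ observations.

**Theorem 3.1.** *Assume 1), 2) and 3), and let $\mathcal T$ be safe. Let $g_m$, $m\ge1$, be any $L^2$-valued estimators based on $m$ observations. For each $n\ge2$ there is a bona fide estimator $f^{**}$ with the following properties.*

*(a) It is never worse than $\hat f$. If $K$ is Gaussian, it is strictly better wherever $R(\hat f,f)<\infty$.*

*(b) For every $M$ there are $C$ and $n_0$, depending only on $d,K,\alpha,B,M$, such that for $n\ge n_0$ and all densities $f\le M$,*

$$R(f^{**},f)\le2\max_{m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}}R(g_m,f)+\frac{C\log^2n}{n}+2E_f\big[\|\hat f-f\|^2;\ \mathbf X\notin\mathcal T\big]. \tag{3.3}$$

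**Proof.** If $n<4/\alpha$, replace $\mathcal T$ by the empty set.

We use Bernstein's inequality in the following form. For $m$ independent copies of a variable $\zeta$ with $|\zeta|\le b$, with probability at least $1-2e^{-\ell}$,

$$|\bar\zeta-E\zeta|\le\sqrt{2\ell E\zeta^2/m}+2b\ell/m. \tag{3.4}$$

Applied to $\zeta^2$, it gives $|\overline{\zeta^2}-E\zeta^2|\le\frac12E\zeta^2+3b^2\ell/m$ with the same probability.

*Step 1: the test.* Split the sample into halves of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, and put $w_j=n_j/n$. Let $f_h^j$ be the kernel estimator on half $j$. Let $g^j$ be the projection of $g_{n_j}$, computed on half $j$, on the set $\{0\le q\le\log n,\ \int q\le1\}$. Put

$$g=w_1g^1+w_2g^2,\qquad D_h^j=g^j-f_h^j.$$

Since $f_h=w_1f_h^1+w_2f_h^2$,

$$\Delta_h:=\|g-f\|^2-\|f_h-f\|^2=\|g\|^2-\|f_h\|^2-2\sum_jw_j\int D_h^jf.$$

Let $P_{-j}$ denote the empirical mean over the half other than $j$. Define $\hat\Delta_h$ by replacing $\int D_h^jf$ with $P_{-j}D_h^j$.

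By 2), there is a grid of at most $n^C$ bandwidths such that each $h\in[n^{-B},n^B]$ has a grid point $h^\circ$ with $\|K_h-K_{h^\circ}\|_\infty\le n^{-2}$. The losses of $f_h$ and $f_{h^\circ}$ then differ by at most $4n^{-2}$, for every $f$.

Put $\ell=C_2\log n$ and

$$t_h=C_1\sum_j\left(\sqrt{\frac{\ell\,P_{-j}(D_h^j)^2}{n}}+\frac{\ell\,\|D_h^j\|_\infty}{n}\right).$$

Condition on half $j$, and apply (3.4) to $D_h^j$ and to its square. Let $\mathcal E$ be the event that one of these bounds fails for some $j$ and some grid point $h$. For a suitable absolute constant $C_1$, and for every $f\in\mathcal D$,

$$|\hat\Delta_h-\Delta_h|\le t_h\ \text{ on the grid outside }\mathcal E,\qquad P_f(\mathcal E)\le8n^{C-C_2}. \tag{3.5}$$

Write $h=\hat h^\circ$. Define $\bar f=g$ if $\mathbf X\in\mathcal T$ and $\hat\Delta_h+t_h+4n^{-2}\le0$, and $\bar f=\hat f$ otherwise. Switching can increase the loss only on $\mathcal A=\mathcal E\cap\mathcal T$. There it increases the loss by at most $\|g\|^2+2\|\hat f\|_\infty\le Cn^{Bd}$.

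*Step 2: paying for the errors of the test.* Let $H=n^B$, and let $\mathcal U$ be the Borel set of $z$ satisfying the hypothesis of Lemma 3.1. Put $G'=0$ for $z\notin\mathcal U$. Then

$$R(\hat f-G',f)\le R(\hat f,f)-H^{-A}P_f(\mathcal U). \tag{3.6}$$

The probability $P_f(\mathcal U)$ can be arbitrarily small, so we need a bound on $P_f(\mathcal A)$ relative to it. We may assume $n\ge4/\alpha$, since otherwise $\mathcal A$ is empty.

Let $k=\lceil2/\alpha\rceil$, and divide the indices into $k$ blocks of size at most $\lceil n/k\rceil$. Let $\mathcal A_j$ be the event that $\mathcal A$ has positive conditional probability given the observations outside block $j$. Then $\mathcal A\subset\bigcap_j\mathcal A_j$ almost surely. Moreover $\lceil n/k\rceil+1\le\alpha n$, so safety implies that $z\in\mathcal U$ on each $\mathcal A_j$.

Finner's inequality [20] states that if each of a family of independent variables enters at most $k-1$ of the events $\mathcal A_1,\dots,\mathcal A_k$, then $P(\bigcap_j\mathcal A_j)\le\prod_jP(\mathcal A_j)^{1/(k-1)}$. Hence $P_f(\mathcal A)\le P_f(\mathcal U)^{k/(k-1)}$, and so

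$$P_f(\mathcal A)\le P_f(\mathcal E)^{1/k}P_f(\mathcal U). \tag{3.7}$$

Put $\theta=n^{-Bd-1}$. By (3.5) and (3.7), if $C_2=C_2(d,K,\alpha,B)$ is large enough, then

$$R(\bar f,f)\le R(\hat f,f)+\tfrac12\theta H^{-A}P_f(\mathcal U).$$

With $G$ and $\Gamma$ from (2.4), define

$$f^\dagger=(1-2\theta)\bar f+\theta(\hat f-G)+\theta(\hat f-G'),\qquad\eta=\frac\theta6\Big(\Gamma+\tfrac12H^{-A}1_{\mathcal U}\Big).$$

Convexity, (2.6) and (3.6) give $R(f^\dagger,f)\le R(\hat f,f)-6E_f\eta$.

Set $f^{**}=\Pi_\eta f^\dagger$ when $\eta>0$. When $\eta=0$ we have $f^\dagger=\hat f$, and we set $f^{**}=\hat f$. By (2.5),

$$R(f^{**},f)\le R(\hat f,f)-3E_f\eta.$$

Together with Theorem 2.1, this proves (a).

*Step 3: the rate.* Let $f\le M\le\log n$, so that the projections in Step 1 do not increase the loss. For a grid point $h$, put

$$e_j=f_h^j-f,\qquad\Sigma=\|e_1\|^2+\|e_2\|^2,\qquad\Theta=\|g^1-f\|^2+\|g^2-f\|^2.$$

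Since $K\ge0$, we have $\|f_h^1\|^2\ge\|K\|^2/(nh^d)$. Therefore

$$(nh^d)^{-1}\le C(1+\Sigma). \tag{3.8}$$

The next bounds hold simultaneously on the grid, outside an event that contains $\mathcal E$ and has probability $O(n^{-Bd-1})$, provided $C_2$ is large enough.

Divide $\mathbb R^d$ into cubes of side $h$. Apply the binomial Chernoff bound to the cube containing each observation. This shows that no cube contains more than $C(nh^d+\ell)$ observations. By 2) and (3.8), it follows that $\|D_h^j\|_\infty\le C\ell(1+\Sigma)$. Also $\int(D_h^j)^2f\le2M(\Sigma+\Theta)$. Hence

$$t_h\le C\sqrt{\ell(\Sigma+\Theta)/n}+C\ell^2(1+\Sigma)/n. \tag{3.9}$$

Let $b=K_h*f-f$. For fixed $q\in L^2$, the quantity $\langle q,e_j-b\rangle$ is a centred mean of the values of $K_h*q$ over half $j$. These values have second moment at most $M\|q\|^2$, and are bounded by $Ch^{-d/2}\|q\|$. So (3.4) and (3.8) give

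$$|\langle q,e_j-b\rangle|\le\rho\|q\|,\qquad\text{where }\rho^2=C\ell^2(1+\Sigma)/n.$$

Use this with $(q,j)=(b,1)$ and, conditionally on the first half, with $(q,j)=(e_1,2)$. We obtain

$$\langle e_1,e_2\rangle=\|b\|^2+\langle b,e_1-b\rangle+\langle e_1,e_2-b\rangle\ge-\rho^2/4-\rho\sqrt\Sigma.$$

Since $w_j\ge1/3$,

$$\|f_h-f\|^2=\|w_1e_1+w_2e_2\|^2\ge\Sigma/18-2\rho^2.$$

For large $n$ this gives $\Sigma\le C\|f_h-f\|^2+C\ell^2/n$. Substituting in (3.9), we get

$$t_h\le\tfrac1{20}\big(\|f_h-f\|^2+\Theta\big)+C\ell^2/n.$$

Suppose that $\mathbf X\in\mathcal T$ and that no switch occurs. Then (3.5) gives $\|f_h-f\|^2\le\|g-f\|^2+2t_h+4n^{-2}$ at $h=\hat h^\circ$. Consequently, on $\mathcal T$ and whether or not a switch occurs,

$$\|\bar f-f\|^2\le\tfrac{10}9\big(\|g-f\|^2+\tfrac1{10}\Theta\big)+C\ell^2/n.$$

Let $\bar R$ be the maximum in (3.3). Then $E\|g-f\|^2\le\bar R$ and $E\Theta\le2\bar R$. On $\mathcal T$ the loss is always $O(n^{Bd})$, so the exceptional event contributes $O(1/n)$. Thus

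$$R(\bar f,f)\le\tfrac43\bar R+C\ell^2/n+E_f\big[\|\hat f-f\|^2;\ \mathbf X\notin\mathcal T\big].$$

Finally, $\|f^\dagger-\bar f\|\le C/n$ and $\eta\le1/n$. By (2.5), $\|f^{**}-f\|^2\le\frac32\|\bar f-f\|^2+C/n$, and (3.3) follows. □

**Remark 3.1.** Suppose a selector always takes values in $[n^{-B},n^B]$, as cross-validation over such a range does. Then $\mathcal T$ may be the whole sample space, and the last term of (3.3) vanishes.

**Remark 3.2.** The gain in (3.1) comes from the term $3\mu_2h^2s$ in $K_h*s^3$. This is the second-order bias that [5] subtracts, evaluated on a cubic. The same term that limits the rate thus provides the margin needed to pay for the test.

## 4. A Rate Barrier for Fragile Bandwidths

Some robustness is necessary in Theorem 3.1. Call a selector *fragile* if, for some $c_n>0$,

$$\hat h\ge c_n\max_i\min_{j\ne i}|X_i-X_j|.$$

One outlier can then make the bandwidth arbitrarily large. The main example is the normal reference rule

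$$\hat h=c_0Sn^{-1/(d+4)},\qquad S^2=\frac1{dn(n-1)}\sum_{i<j}|X_i-X_j|^2, \tag{4.1}$$

where $c_0>0$. For $d=1$, $S$ is the sample standard deviation. We examine such selectors on Tukey's contamination model [21].

**Theorem 4.1.** *Assume 1), 2) and 3).*

*(a) Let $n\ge3$ and let the selector be fragile. Every $L^2$-valued estimator $\tilde f$ that is never worse than $\hat f$ satisfies*

$$E_f\|\tilde f\|^2\le E_f\|\hat f\|^2\qquad(f\in\mathcal D). \tag{4.2}$$

*(b) Let the selector be (4.1). If $\tilde f_n$ is never worse than $\hat f$ for all large $n$, then*

$$\liminf_{n\to\infty}\,n^{4/(d+4)}R(\tilde f_n,f)>0\qquad\text{for every }f\in\mathcal D.$$

**Proof.** (a) Fix $f$. We may assume that $E_f\|\hat f\|^2<\infty$. For $0<\varepsilon<1$ and $s\ge1$, consider the density

$$q=\varepsilon f+(1-\varepsilon)\phi_s.$$

Let $E_j$ denote expectation when $j$ observations, in uniformly random positions, come from $f$ and the others from $\phi_s$. Then

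$$E_q=\sum_{j=0}^n\binom nj\varepsilon^j(1-\varepsilon)^{n-j}E_j.$$

Let $j<n$, and let $Y$ be an observation from $\phi_s$. Suppose that every observation has a neighbour within distance $t$. Then $Y$ is within $t$ of another observation. Since $n\ge3$, two observations other than $Y$ are also within $2t$ of each other.

The density of a difference of two independent observations is bounded by the product of the $L^2$ norms of their densities. So the event just described has probability at most $C\min\{1,(t/s)^d\}\min\{1,t^d\}$, with $C$ independent of $s$. Since $\|\hat f\|^2\le\|K\|^2\hat h^{-d}$, fragility gives

$$E_j\|\hat f\|^2\le C\int_0^\infty t^{-d-1}\min\{1,(t/s)^d\}\min\{1,t^d\}\,dt\longrightarrow0\qquad(s\to\infty). \tag{4.3}$$

At $\varepsilon=1/2$, the risk $R(\hat f,q)$ is therefore bounded in $s$. So is $R(\tilde f,q)$, and hence so is each $E_j\|\tilde f\|^2$. Along a sequence $s\to\infty$, we may assume that

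$$E_j\|\tilde f\|^2\to N_j,\qquad E_j\langle\tilde f,f\rangle\to L_j,\qquad|L_j|\le\|f\|\sqrt{N_j}.$$

Expand the inequality $R(\tilde f,q)\le R(\hat f,q)$ and pass to the limit. Using (4.3) and $\|\phi_s\|\to0$, we get for every $\varepsilon\in(0,1)$

$$\sum_{j=0}^n\binom nj\varepsilon^j(1-\varepsilon)^{n-j}(N_j-2\varepsilon L_j)\le\varepsilon^n\big(E_f\|\hat f\|^2-2\varepsilon E_f\langle\hat f,f\rangle\big). \tag{4.4}$$

Suppose that $N_j>0$ for some $j<n$, and take the least such $j$. The earlier terms in (4.4) vanish. Dividing by $\varepsilon^j$ and letting $\varepsilon\to0$ gives $N_j\le0$, a contradiction.

Hence $N_j=L_j=0$ for all $j<n$. Dividing (4.4) by $\varepsilon^n$ and letting $\varepsilon\to0$ now gives (4.2), because $N_n=E_f\|\tilde f\|^2$.

(b) By Minkowski's inequality and (4.2),

$$R(\tilde f_n,f)^{1/2}\ge\|f\|-\big(E_f\|\hat f\|^2\big)^{1/2}. \tag{4.5}$$

It remains to bound $E_f\|\hat f\|^2$ from above.

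Let $m=\lfloor n/2\rfloor$. The statistic $S^2$ is an average, over permutations, of means of $m$ independent copies of $|X_1-X_2|^2/(2d)$. Markov's and Jensen's inequalities give

$$P(S\le t)\le e^m\Big(Ee^{-|X_1-X_2|^2/(2dt^2)}\Big)^m\le\big(e\|f\|^2(2\pi d)^{d/2}t^d\big)^m=e^{-m}(t/t_0)^{dm},$$

where the last equality defines $t_0=t_0(f)>0$. Integrating this bound, we get

$$E_f\big[\|\hat f\|^2;\ S<t_0\big]=O(ne^{-m}). \tag{4.6}$$

Let $\chi$ be the characteristic function of $K$, and put $\chi^*(\omega)=\sup_{\nu\ge1}|\chi(\nu\omega)|^2$. Since $K$ is a density, $\chi^*(\omega)\le1-c\min\{|\omega|^2,1\}$. Bounding the supremum by the total variation in $\nu$ gives

$$\int\chi^*\le2\int_1^\infty\nu^{-d-1}d\nu\int|\chi(\omega)|\,|\omega\cdot\nabla\chi(\omega)|\,d\omega.$$

This is finite, because $K$ and $\operatorname{div}(uK(u))$ belong to $L^2$ by 2).

On the event $S\ge t_0$ we have $\hat h\ge h_n:=c_0t_0n^{-1/(d+4)}$. Let $\varphi$ be the characteristic function of $f$. The empirical characteristic function has mean squared modulus at most $|\varphi|^2+1/n$. By Parseval's identity, for large $n$,

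$$E_f\big[\|\hat f\|^2;\ S\ge t_0\big]\le\frac1{(2\pi)^d}\int\Big(|\varphi(\omega)|^2+\frac1n\Big)\chi^*(h_n\omega)\,d\omega\le\|f\|^2-c_fh_n^2+\frac C{nh_n^d},$$

with $c_f>0$. The last term is $O(h_n^4)$. Together with (4.5) and (4.6), this gives $R(\tilde f_n,f)\ge c_f'h_n^4$ for large $n$, with $c_f'>0$. □

**Remark 4.1.** The estimators $\tilde f_n$ may be nonlinear, may take negative values, and may be designed for the particular $f$. The proof compares risks only at the mixtures $\varepsilon f+(1-\varepsilon)\phi_s$. So an estimator that beats the order $n^{-4/(d+4)}$ at the standard normal density must, for infinitely many $n$, lose to the rule (4.1) at some mixture of two centred normal densities.

## 5. Two Standard Bandwidth Rules

Let $d=1$. We compare the two rules of thumb in [22],

$$\hat h_1=0.9\min\{S,\mathrm{IQR}/1.34\}\,n^{-1/5},\qquad\hat h_2=1.06\,S\,n^{-1/5},$$

where IQR is the sample interquartile range. On the null set where a formula vanishes, set the bandwidth equal to one. Let $\mathcal W^\beta$ be the set of densities whose characteristic functions satisfy $\int|\omega|^{2\beta}|\varphi(\omega)|^2d\omega<\infty$.

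**Corollary 5.1.** *Let $d=1$, and let $K$ satisfy 1) and 2).*

*(a) There are bona fide estimators, never worse than $f_{\hat h_1}$ for any $n\ge2$, whose MISE is $O(n^{-2\beta/(2\beta+1)})$ at every $f\in\mathcal W^\beta$, for all $\beta>1/2$ simultaneously.*

*(b) No sequence of estimators that is never worse than $f_{\hat h_2}$ has MISE $o(n^{-4/5})$ at any $f\in\mathcal D$.*

**Proof.** Part (b) is a case of Theorem 4.1.

For (a), let $\mathcal T$ consist of the samples that have at least $0.9n$ points in $[-n,n]$ and at most $0.1n$ points in every interval of length $1/n$. After $n/20$ points are replaced, these proportions are still at least $0.85$ and at most $0.15$. For large $n$ it follows that $1/n\le\mathrm{IQR}\le2n$ and $S\ge1/(3n)$. Thus $\mathcal T$ is safe with $\alpha=1/20$ and $B=2$. For the remaining $n$, take $\mathcal T$ empty.

Each $f\in\mathcal W^\beta$ with $\beta>1/2$ is bounded. Binomial tail bounds then give $P_f(\mathbf X\notin\mathcal T)=O(e^{-cn})$.

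If $\min\{S,\mathrm{IQR}\}\le t$ and $n$ is large, some four observations lie in an interval of length $4t$. This has probability at most $Cn^4t^3$, so $E_f\hat h_1^{-2}\le n^C$. Since $\|\hat f-f\|^2\le C(1+\hat h_1^{-1})$, the Cauchy–Schwarz inequality shows that the last term of (3.3) is exponentially small.

Finally, take for $g_m$ the blockwise Stein estimator of [9]. It does not depend on $\beta$, and [9] proves that its MISE is $O(m^{-2\beta/(2\beta+1)})$ on every Sobolev ball of order $\beta>1/2$. Theorem 3.1 completes the proof. □

**Remark 5.1.** One may instead take for $g_m$ the estimator $f_h-\frac12h^2f_h''$ of [5], with the Gaussian kernel and $h=m^{-1/9}$. Its Fourier multiplier differs from one by at most $h^4\omega^4/8$, so its MISE is $O(m^{-8/9})$ on $\mathcal W^4$. The resulting estimator keeps this rate, is always a density, and is strictly better than the Gaussian $f_{\hat h_1}$ wherever the latter has finite risk.

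## 6. Concluding Remarks

The Gaussian kernel estimator is inadmissible for every scalar bandwidth selector, in every dimension and for every $n\ge2$. The size of the available improvement depends on how the selector treats contaminated samples. The two rules of Section 5 differ asymptotically only by a constant factor at the normal density. Yet one can be replaced without loss by an estimator with all the Sobolev rates of Corollary 5.1, while the other admits no loss-free improvement on the order $n^{-4/5}$.

These results settle what is possible in principle. The gains guaranteed at every density are very small, and we make no claim about numerical performance at moderate sample sizes. Selectors that resist one outlier but not a fixed fraction of outliers fall between Theorems 3.1 and 4.1 and remain open. So do bandwidth matrices, and strict improvement for arbitrary selectors with non-Gaussian kernels.
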